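# On the Cost of Exhaustivity in Simplicial Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many simplices are needed to partition a $d$-dimensional simplex so that its diameter is reduced by a factor $\varepsilon$. We show that $(C/\varepsilon)^d$ always suffice, where $C$ is an absolute constant and the pieces need not meet face to face. For the regular simplex this matches the volume bound $\varepsilon^{-d}$ up to the value of $C$.

We then show that the partitioning methods of global optimisation cannot achieve this in high dimension. For the regular simplex and $\varepsilon\ge(d+1)^{-1/2}$, every sequence of bisections and radial subdivisions needs at least $(3\varepsilon^2)^{-d}$ simplices, and $(4/\varepsilon^2)^d$ can be attained. Thus the cost is essentially squared. Finally, for large $d$, every exhaustive sequence of such steps, started from any simplex, exceeds the volume bound by a factor $d^{(1/4-o(1))d}$ at arbitrarily fine scales.

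**Mathematics Subject Classification:** 65K99; 90C26; 52B11

**Keywords:** Simplices; Partitioning; Exhaustivity; Bisection; Entropy

## 1 Introduction

Simplicial branch-and-bound methods converge because their subsimplices become small. Much is known about which rules ensure this [5, 8, 9, 17]. In this article we consider what it costs, and whether the usual rules pay more than is necessary.

We write $\Delta=[\mathbf v_1,\dots,\mathbf v_p]$ for a simplex of dimension $d=p-1$, and $\delta(\Delta)$ for its Euclidean diameter. As in Dickinson [5], a *partition* of $\Delta$ is a finite set $\mathcal P$ of $d$-simplices with union $\Delta$ and pairwise disjoint relative interiors. Its diameter $\delta(\mathcal P)$ is the largest diameter of a member. A nested sequence of partitions is *exhaustive* if the diameters tend to zero. The standard simplex is $\Delta_*=[\mathbf e_1,\dots,\mathbf e_p]\subseteq\mathbb R^p$, and logarithms are natural.

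### 1.1 Partitioning methods

A *stellar step* picks a member $S=[\mathbf v_1,\dots,\mathbf v_p]$ of a partition and a point $\mathbf w=\sum_j\alpha_j\mathbf v_j\in S$. It replaces $S$ by the simplices
$$S_j=[\mathbf v_1,\dots,\mathbf v_{j-1},\mathbf w,\mathbf v_{j+1},\dots,\mathbf v_p],\qquad \alpha_j>0 .$$
A partition is *stellar* if it can be reached from $\{\Delta\}$ by finitely many such steps.

This covers all three methods studied in [5]: bisection of one subsimplex, simultaneous bisection of all subsimplices containing an edge, and radial subdivision ($\omega$-subdivision). We put no restriction on the choice of $S$ or $\mathbf w$, so every mixture of free and controlling steps is included.

For $\varepsilon\in(0,1]$, let $N(\Delta,\varepsilon)$ be the least size of a partition with $\delta(\mathcal P)\le\varepsilon\,\delta(\Delta)$. Let $N_{\rm st}(\Delta,\varepsilon)$ be the least size of a stellar one.

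### 1.2 Results

Among $d$-simplices of diameter at most $r$, the regular one has the largest volume, which we write as $\omega_dr^d$ (see (4.1) below). Hence $N(\Delta,\varepsilon)\ge\varepsilon^{-d}$ when $\Delta$ is regular. Our first result shows that this is the right order.

**Theorem 1.1.** *There is an absolute constant $C$ such that $N(\Delta,\varepsilon)\le(C/\varepsilon)^d$ for all $d\ge1$, all $d$-simplices $\Delta$ and all $\varepsilon\in(0,1]$.*

For stellar partitions the answer is different.

**Theorem 1.2.** *Let $\Delta$ be a regular $d$-simplex and $\varepsilon\in(0,1]$. Then*
$$\Big(\varepsilon^2+\frac2{p+1}\Big)^{-p}\ \le\ N_{\rm st}(\Delta,\varepsilon)\ \le\ \min\Big\{\frac4{\varepsilon^2},\frac{\sqrt{8p}}{\varepsilon}\Big\}^d .$$
*In particular, if $\varepsilon\ge p^{-1/2}$ then $(3\varepsilon^2)^{-d}\le N_{\rm st}(\Delta,\varepsilon)\le(4/\varepsilon^2)^d$.*

At $\varepsilon=p^{-1/2}$, the regular simplex therefore needs $d^{d/2}e^{O(d)}$ pieces in general, but $d^{d}e^{O(d)}$ pieces if stellar steps are used.

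One might hope that this loss occurs only at the start, and that a good rule recovers from it. To discuss this, we define the *excess* of a partition with $\delta(\mathcal P)\le r$ as
$$X(\mathcal P,r):=\Big(\frac{|\mathcal P|\,\omega_dr^d}{\operatorname{vol}\Delta}\Big)^{1/d}\ge1 .$$

**Theorem 1.3.** *For every $\eta>0$ there is $d_0$ such that the following holds for $d\ge d_0$. Let $\mathcal P$ be any partition of any $d$-simplex with $\delta(\mathcal P)\le r$. Let $\mathcal Q$ be obtained from $\mathcal P$ by stellar steps, with $\delta(\mathcal Q)\le r/\sqrt p$. Then*
$$X(\mathcal P,r)\,X(\mathcal Q,r/\sqrt p)\ \ge\ p^{1/2-\eta}.$$

The exponent $1/2$ is best possible: take $\Delta$ regular, $\mathcal P=\{\Delta\}$ and $r=\delta(\Delta)$, and use Theorem 1.2. Without the restriction to stellar steps, two applications of Theorem 1.1 give nested partitions of the regular simplex for which this product is at most $C^3$, for any $r\le\delta(\Delta)$.

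**Corollary 1.4.** *For every $\eta>0$ and all sufficiently large $d$, consider an exhaustive sequence of partitions of any $d$-simplex $\Delta$, produced by stellar steps. Let $n(r)$ be the size of its first member of diameter at most $r$. Then, for every $r>0$, the inequality*
$$n(s)\ \ge\ p^{(1/4-\eta)d}\,\frac{\operatorname{vol}\Delta}{\omega_ds^d}$$
*holds for at least one of $s=r$ and $s=r/\sqrt p$.*

### 1.3 An application of the results

For the minimisation of $\mathbf x^{\mathsf T}A\mathbf x$ over $\Delta_*$, the vertex and edge bounds of [3] differ by at most $\frac12\|A\|\delta(\mathcal P)^2$, where $\|A\|$ is the spectral norm [5, Example 1.1]. By Theorem 1.1, a single partition with $(C^2/\gamma)^{d/2}$ members makes this at most $\gamma\|A\|$ for every $A$, where $\gamma\in(0,1]$. For $\gamma\ge1/p$, a stellar partition fine enough to give the same guarantee through its diameter has at least $(3\gamma)^{-d}$ members.

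Our lower bounds concern partitions that are fine everywhere. They do not apply to an algorithm that discards most of $\Delta$ for a particular objective.

### 1.4 Earlier work

Dickinson [5] proved exhaustivity for schemes with much freedom, with a bound on the number of steps that is exponential in a power of $1/\varepsilon$. Kearfott's estimate for longest-edge bisection [9] gives $N_{\rm st}\le(2\varepsilon^{-4.82})^d$ for every simplex. Freudenthal's subdivision [7] and Maubach's bisection [11] have the right exponent $\varepsilon^{-d}$, but lose a factor $d^{\Theta(d)}$. We know of no earlier upper bound that avoids both losses, and of no lower bound for all stellar partitions that improves on volume by more than an exponential factor.

It was recently shown that longest-edge bisection can produce degenerating simplices [1, 10]. Those results concern the shapes produced by one rule, whereas ours concern the number of pieces produced by any rule.

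Several of our tools have clear origins. The approximate convexity of entropy is classical (see [4]). The count of cells in Lemma 3.3 follows the pattern of mean value formulae for Poisson–Delaunay tessellations [13] and for real zeros of random polynomials, from which we take the multinomial weights [6]. Random lower hulls of this kind were studied in one variable in [2]. Averaging a few random vertices is Maurey's empirical method [15], and pulling a partition back along a collapse of vertices is an idea used in [14].

## 2 The Cost of Stellar Steps

Given a partition $\mathcal P$ of $\Delta$, let $\mathbf x$ be uniformly distributed in $\Delta$, and let $S=[\mathbf v_1,\dots,\mathbf v_p]\in\mathcal P$ be the almost surely unique member containing it. Write $\mathbf x=\sum_i\lambda_i\mathbf v_i$, and let the *random vertex* $\mathbf V$ equal $\mathbf v_i$ with probability $\lambda_i$.

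Conditionally on $S$, each $\lambda_i$ has mean $1/p$, so $\mathbf V$ is uniform on the vertices of $S$. Furthermore,
$$\mathbb E[\mathbf V\mid\mathbf x]=\mathbf x,\qquad \mathbb E\big[\|\mathbf V-\mathbf x\|^2\mid\mathbf x\big]=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\mathbf v_i-\mathbf v_j\|^2\le\tfrac12\delta(\mathcal P)^2. \tag{2.1}$$

For a probability vector $\mathbf u$, let $H(\mathbf u)=\sum_iu_i\log(1/u_i)$. We put $w_S=\operatorname{vol}S/\operatorname{vol}\Delta$ and
$$\operatorname{Ent}(\mathcal P):=\sum_{S\in\mathcal P}w_S\log(1/w_S)\le\log|\mathcal P| .$$
The next lemma is the only place where the lower bounds use the form of a stellar step.

**Lemma 2.1.** *For a stellar partition $\mathcal P$ of $\Delta_*$ we have $p\,\mathbb EH(\mathbf V)\le\operatorname{Ent}(\mathcal P)$.*

*Proof.* The left-hand side equals $\sum_Sw_S\sum_{\mathbf v}H(\mathbf v)$, where $\mathbf v$ runs over the vertices of $S$. Both sides vanish for $\mathcal P=\{\Delta_*\}$.

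In a stellar step we have $w_{S_j}=\alpha_jw_S$. The right-hand side thus increases by $w_SH(\boldsymbol\alpha)$, and the left-hand side by
$$w_S\Big(H\Big(\sum_j\alpha_j\mathbf v_j\Big)-\sum_j\alpha_jH(\mathbf v_j)\Big).$$
Choose $j$ with law $\boldsymbol\alpha$, and then $i$ with law $\mathbf v_j$. The entropy of $i$ is at most that of the pair $(j,i)$, which is $H(\boldsymbol\alpha)+\sum_j\alpha_jH(\mathbf v_j)$. So the left-hand side increases by at most $w_SH(\boldsymbol\alpha)$. ∎

*Proof of Theorem 1.2.* We may take $\Delta=\Delta_*$, which has diameter $\sqrt2$. Let $\mathcal P$ be stellar with $\delta(\mathcal P)\le\varepsilon\sqrt2$. From (2.1),
$$\mathbb E\|\mathbf V\|^2=\mathbb E\|\mathbf x\|^2+\mathbb E\|\mathbf V-\mathbf x\|^2\le\frac2{p+1}+\varepsilon^2 .$$
Jensen's inequality gives $H(\mathbf u)\ge-\log\|\mathbf u\|^2$, and then $\mathbb EH(\mathbf V)\ge-\log\mathbb E\|\mathbf V\|^2$. The lower bound now follows from Lemma 2.1.

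For the upper bound, the coordinates $s_i=x_{i+1}+\dots+x_p$ identify $\Delta_*$ with $\{1\ge s_1\ge\dots\ge s_d\ge0\}$. For $k=2^j$, performing $jd$ rounds of Maubach's bisection divides this simplex into $k^d$ simplices, each contained in an axis-parallel cube of side $1/k$ [11].

Two points $\mathbf x,\mathbf x'$ in the same piece then satisfy $\|\mathbf x-\mathbf x'\|_\infty\le2/k$ and $\|\mathbf x-\mathbf x'\|_1\le2$. Hence
$$\|\mathbf x-\mathbf x'\|^2\le\min\{4/k,\,4p/k^2\}.$$
It suffices to take the least power of two that is at least $\min\{2/\varepsilon^2,\sqrt{2p}/\varepsilon\}$.

Finally, if $\varepsilon\ge p^{-1/2}$ then $\varepsilon^2+2/(p+1)\le3\varepsilon^2$. Together with $N_{\rm st}\ge1$, this gives the last statement. ∎

## 3 An Optimal Partitioning Scheme

In this section we prove Theorem 1.1. We scale so that $\delta(\Delta)=1$, and consider the following method.

**Method 3.1.** Let $k\ge1$ be an integer and $\mathcal A=\{\mathbf z\in\mathbb Z_{\ge0}^p\mid\sum_iz_i=k\}$. For $\mathbf z\in\mathcal A$ put
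$$\psi(\mathbf z)=\frac1k\sum_iz_i\mathbf v_i,\qquad c_{\mathbf z}=\frac{k!}{z_1!\cdots z_p!}.$$

1. Draw independent heights $h_{\mathbf z}$ with $\mathbb P(h_{\mathbf z}>t)=\exp(-c_{\mathbf z}e^t)$.
2. Project the lower facets of the convex hull of the points $(\psi(\mathbf z),h_{\mathbf z})$ to $\Delta$. Call the resulting sets *cells*.
3. Replace each cell by a smallest partition of it with diameter at most $k^{-1/2}$.

The heights have densities, so almost surely the cells are simplices and form a partition of $\Delta$. Some cells may have a few distant vertices. We first show that the cost of Step 3 depends on the *mean* squared distance of the vertices from a point, rather than the largest distance.

We use two simple facts.

**(a)** *If $0<r\le D$, a simplex with at most $p$ vertices and diameter at most $D$ has a partition of diameter at most $r$ and size at most $(2(D/r)^5)^p$.*

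Indeed, by Kearfott [9], $d$ rounds of bisecting every member at the midpoint of a longest edge multiply the diameter by at most $\sqrt3/2$, and $(2/\sqrt3)^5>2$.

**(b)** *A $d$-polytope with at most $d+2$ facets can be partitioned into at most $2^d$ simplices.*

Indeed, a vertex lies on all but at most two facets, so the polytope is the union of at most two pyramids with this apex. Their bases have at most $d+1$ facets each, and we use induction.

**Lemma 3.2.** *Let $a=2^{13}$, $\tau\ge1$ and $r>0$. Suppose that a simplex $S=[\mathbf u_1,\dots,\mathbf u_p]$ and a point $\mathbf c$ satisfy $\sum_i\|\mathbf u_i-\mathbf c\|^2\le\tau pr^2$. Then $S$ has a partition of diameter at most $r$ and size at most $(a\tau)^{5p}$.*

*Proof.* We use induction on $p$, and scale so that $r=1$. Let $G$ be the set of vertices within distance $2\sqrt\tau$ of $\mathbf c$, and let $F$ consist of the others. Then $|F|<p/4$.

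By (a), the face $\operatorname{conv}G$ has a partition of diameter at most $1/4$ and size at most $(2^{21}\tau^{5/2})^p$. If $F$ is empty we are done, and this includes all cases with $p\le4$.

Otherwise $p>4$. As $G'$ runs over the members of this partition, the simplices $S'=\operatorname{conv}(G'\cup F)$ partition $S$. Fix one of them and a vertex $\mathbf g$ of $G'$. The simplex $T=\operatorname{conv}(\{\mathbf g\}\cup F)$ has $p'=|F|+1\le p/2$ vertices. Their squared distances from $\mathbf c$ sum to at most $\tau p+4\tau\le2\tau p$.

We apply the induction hypothesis to $T$, with $1/2$ in place of $r$ and $8\tau p/p'$ in place of $\tau$. This gives a partition of $T$ of diameter at most $1/2$ and size at most
$$(8a\tau p/p')^{5p'}\le(16a\tau)^{5p/2}.$$
Here we have used that $(b/s)^s$ increases with $s$ for $0<s\le b/e$.

Let $\varphi$ be the affine map that sends all vertices of $G'$ to $\mathbf g$ and fixes $F$. It maps $S'$ onto $T$ and moves each point of $S'$ by at most $1/4$. As $\sigma$ runs over the partition of $T$, the polytopes $S'\cap\varphi^{-1}(\sigma)$ therefore cover $S'$, have disjoint relative interiors, and have diameter at most $1$.

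Within the affine hull of $S$, each of these polytopes is defined by the $p'$ inequalities for $\sigma$ and the nonnegativity of the $|G|$ barycentric coordinates belonging to $G'$. The coordinates belonging to $F$ are then automatically nonnegative, because $\sigma\subseteq T$. This makes $p+1=d+2$ inequalities, so (b) applies. The total number of simplices is at most
$$2^p\,(2^{21}\tau^{5/2})^p\,(16a\tau)^{5p/2}=(2^{32}a^{5/2}\tau^5)^p\le(a\tau)^{5p}.\qquad∎$$

We next count the cells. For $\mathbf q$ in the relative interior of $\Delta_*$, let $\mathbb E_{\mathbf q}$ denote expectation over independent multinomial vectors $\mathbf z^1,\dots,\mathbf z^p$ with parameters $(k,\mathbf q)$.

**Lemma 3.3.** *Let $\Phi$ be a nonnegative symmetric function on $\mathcal A^p$, and let $\Phi(\sigma)$ be its value at the vertices of a cell $\sigma$. Then*
$$\mathbb E\sum_{\text{cells }\sigma}\Phi(\sigma)\ \le\ (2\pi)^{p/2}k^{d/2}\,\sup_{\mathbf q}\big(\mathbb E_{\mathbf q}\Phi(\mathbf z^1,\dots,\mathbf z^p)^2\big)^{1/2}.$$

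*Proof.* Write $\bar{\mathbf z}=(z_1,\dots,z_d)$. For a tuple $\mathbf z^1,\dots,\mathbf z^p$, let $D$ be the absolute value of the determinant with rows $(1,\bar{\mathbf z}^i)$.

If $D>0$, there is a unique affine function $\ell(\mathbf z)=t+\boldsymbol\theta^{\mathsf T}\bar{\mathbf z}$ that interpolates the heights of the tuple. Up to an event of probability zero, the tuple spans a cell exactly when all other heights lie above $\ell$.

The height $h_{\mathbf z}$ has density $c_{\mathbf z}e^h\exp(-c_{\mathbf z}e^h)$, and the change of variables from $(t,\boldsymbol\theta)$ to the $p$ heights has Jacobian $D$. Put $Z(\boldsymbol\theta)=\sum_{\mathbf z}c_{\mathbf z}e^{\boldsymbol\theta^{\mathsf T}\bar{\mathbf z}}=(1+\sum_je^{\theta_j})^k$. The probability that the tuple spans a cell is
$$D\iint\prod_{i=1}^p\big(c_{\mathbf z^i}e^{\ell(\mathbf z^i)}\big)\,e^{-e^tZ(\boldsymbol\theta)}\,dt\,d\boldsymbol\theta
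=d!\,D\int\prod_{i=1}^p\frac{c_{\mathbf z^i}e^{\boldsymbol\theta^{\mathsf T}\bar{\mathbf z}^i}}{Z(\boldsymbol\theta)}\,d\boldsymbol\theta .$$
The factors in the last product are multinomial probabilities, with $\mathbf q$ proportional to $(e^{\theta_1},\dots,e^{\theta_d},1)$. Summing over ordered tuples and dividing by $p!$, we get
$$\mathbb E\sum_\sigma\Phi(\sigma)=\frac1p\int\mathbb E_{\mathbf q}[D\,\Phi]\,d\boldsymbol\theta . \tag{3.1}$$

For independent copies $\mathbf y^1,\dots,\mathbf y^p$ of a random vector $\mathbf y\in\mathbb R^p$, expanding the determinant gives $\mathbb E\det(\mathbf y^1,\dots,\mathbf y^p)^2=p!\det\mathbb E[\mathbf y\mathbf y^{\mathsf T}]$. Therefore
$$\mathbb E_{\mathbf q}D^2=p!\det\operatorname{Cov}(\bar{\mathbf z})=p!\,k^dq_1\cdots q_p .$$
The map $\boldsymbol\theta\mapsto\bar{\mathbf q}$ has Jacobian $q_1\cdots q_p$. By Dirichlet's integral,
$$\frac1p\int(\mathbb E_{\mathbf q}D^2)^{1/2}d\boldsymbol\theta
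=\frac{\sqrt{p!}\,k^{d/2}}p\int\frac{d\bar{\mathbf q}}{\sqrt{q_1\cdots q_p}}
=\frac{\sqrt{p!}\,k^{d/2}\pi^{p/2}}{p\,\Gamma(p/2)} .$$
The duplication formula gives $p!\le2^p\,\Gamma(p/2+1)^2$, so this is at most $(2\pi)^{p/2}k^{d/2}$. The result follows by applying the Cauchy–Schwarz inequality in (3.1). ∎

*Proof of Theorem 1.1.* Let $\Phi$ be the number of simplices that Step 3 would produce from $[\psi(\mathbf z^1),\dots,\psi(\mathbf z^p)]$, with $\Phi=0$ for affinely dependent tuples. Fix $\mathbf q$, and put
$$\mathbf c=\sum_iq_i\mathbf v_i,\qquad R_i=\sqrt k\,\|\psi(\mathbf z^i)-\mathbf c\| .$$

The point $\psi(\mathbf z^i)$ is the average of $k$ independent vertices of $\Delta$, each with mean $\mathbf c$. Thus $\mathbb E_{\mathbf q}R_i^2\le1$, and changing one of these vertices changes $R_i$ by at most $k^{-1/2}$. The bounded differences inequality [12] gives $\mathbb P(R_i\ge1+s)\le e^{-2s^2}$ for $s\ge0$. Since $R_i^2/2\le1+\max\{R_i-1,0\}^2$, it follows that
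$$\mathbb E_{\mathbf q}e^{R_i^2/2}\le e\Big(1+\int_0^\infty2se^{-s^2}ds\Big)=2e .$$

By Lemma 3.2 we have $\Phi\le(a\tau)^{5p}$, where $\tau=1+\frac1p\sum_iR_i^2$. Using $\tau^{10}\le20^{10}e^{\tau/2}$ and the independence of the $R_i$, we obtain
$$\mathbb E_{\mathbf q}\Phi^2\le(20a)^{10p}e^{p/2}(2e)^p\le C_1^{2p},\qquad C_1:=3(20a)^5 .$$
By Lemma 3.3, some choice of heights gives a partition with at most $(\sqrt{2\pi}\,C_1)^pk^{d/2}$ members. Taking $k=\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$ and using $p\le2d$ completes the proof. ∎

Applying Theorem 1.1 repeatedly with $\varepsilon=\rho$ gives an exhaustive sequence whose rate does not deteriorate with the dimension.

**Corollary 3.4.** *Let $\eta>0$, and put $\rho=C^{-1/\eta}$, where we take $C>1$. Every $d$-simplex $\Delta$ has a sequence of nested partitions with $\delta(\mathcal P_i)\le\rho^i\delta(\Delta)$ and $|\mathcal P_i|\le\rho^{-(1+\eta)di}$ for all $i$.*

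## 4 Reconsidering Fine Partitions

To prove Theorem 1.3 we shall apply Lemma 2.1 inside each member of $\mathcal P$. These members may be thin in many directions, and in those directions a small diameter says little about $\mathbf V-\mathbf x$ in barycentric coordinates. We thus need a lower bound on $\mathbb EH(\mathbf V)$ that uses information about $\mathbf V-\mathbf x$ on a subspace only.

We begin by showing that a typical point of $\Delta_*$ cannot have much of its mass close to a given subspace of small dimension. We write $\operatorname{dist}_1$ for distance in the $\ell_1$ norm, and inequalities between vectors are coordinatewise.

**Lemma 4.1.** *Let $\eta\in(0,1/2)$ and $g=(6e)^{-1/\eta}$. Let $L\subseteq\mathbb R^p$ be a linear subspace, and suppose that $\dim L/p+2\eta\le\mu<1$. For $\mathbf x$ uniform in $\Delta_*$, the probability that there exists $\mathbf y$ with*
$$\mathbf 0\le\mathbf y\le\mathbf x,\qquad\|\mathbf y\|_1\ge\mu,\qquad\operatorname{dist}_1(\mathbf y,L)\le\eta g$$
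*is at most $e^{-2\eta^2p}+e^{-p}$.*

*Proof.* Let $\Omega=[\mathbf 0,\mathbf e_1,\dots,\mathbf e_p]$ and $K=\{\mathbf u\in\Omega\mid\operatorname{dist}_1(\mathbf u,L)\le g\}$. If such a $\mathbf y$ exists, then $\mathbf u=\mathbf y/\|\mathbf y\|_1$ lies in $K$, and $\mathbf x=\mu\mathbf u+(1-\mu)\mathbf u'$ for some $\mathbf u'\in\Delta_*$. The whole segment $[\mathbf 0,\mathbf x]$ then lies in $\mu K+(1-\mu)\Omega$.

The probability is therefore at most
$$\frac{\operatorname{vol}(\mu K+(1-\mu)\Omega)}{\operatorname{vol}\Omega}=\sum_{j=0}^p\binom pj\mu^j(1-\mu)^{p-j}\,\frac{\operatorname{MV}(K[j],\Omega[p-j])}{\operatorname{vol}\Omega},$$
where MV denotes mixed volume. We use that mixed volumes are multilinear and monotone, and that they vanish if a body occurs more often than its dimension [16, Section 5.1].

As $K\subseteq\Omega$, each ratio in the sum is at most one. By Hoeffding's inequality, the terms with $j\le(\mu-\eta)p$ contribute at most $e^{-2\eta^2p}$.

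For the other terms we have $j\ge\dim L+\eta p$. Let $B$ be the unit $\ell_1$ ball, so that $\Omega\subseteq B$, $\operatorname{vol}B=2^p\operatorname{vol}\Omega$ and $K\subseteq2(B\cap L)+gB$. Then
$$\operatorname{MV}(K[j],\Omega[p-j])\le\sum_{i\le\dim L}\binom ji2^ig^{j-i}\operatorname{vol}B\le6^pg^{\eta p}\operatorname{vol}\Omega=e^{-p}\operatorname{vol}\Omega .$$
So these terms contribute at most $e^{-p}$. ∎

For a random point $\mathbf V$ of $\Delta_*$, we define the expected mass of its large coordinates as
$$m(k):=\mathbb E\sum_{i:\,V_i>1/k}V_i .$$

**Lemma 4.2.** *Let $\eta\in(0,1/2)$, and let $p$ be sufficiently large in terms of $\eta$. Let $\mathbf x$ be uniform in $\Delta_*$, and let $\mathbf V\in\Delta_*$ satisfy $\mathbb E[\mathbf V\mid\mathbf x]=\mathbf x$. Suppose that $1\le k\le p^{1-\eta}$, and that $\Pi$ is an orthogonal projection with kernel $L$ such that*
$$\mathbb E\|\Pi(\mathbf V-\mathbf x)\|^2\le\frac1{kp^\eta}.$$
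*Then $m(k)\le\dim L/p+4\eta$.*

*Proof.* All $o(1)$ terms below depend only on $p$ and $\eta$. Put $\mu=\dim L/p+3\eta$. We may assume that $\mu<1$.

*Choosing a cut-off.* For $v\ge0$ we have $\int_0^\infty\min\{\kappa v^2,1/\kappa\}\,d\kappa/\kappa=2v$. Summing over the coordinates of $\mathbf V$ and averaging, we find $\kappa\in[k,kp^{\eta/2}]$ such that
$$\mathbb E\sum_i\min\{\kappa V_i^2,1/\kappa\}\le\gamma:=\frac4{\eta\log p}.$$
Write $\mathbf V=\mathbf V'+\mathbf V''$, where $\mathbf V'$ consists of the coordinates exceeding $1/\kappa$. Then
$$\mathbb E|\operatorname{supp}\mathbf V'|\le\gamma\kappa,\qquad\mathbb E\|\mathbf V''\|^2\le\gamma/\kappa .$$
Let $\mathbf y=\mathbb E[\mathbf V'\mid\mathbf x]$. We have $\mathbf 0\le\mathbf y\le\mathbf x$ and $m(k)\le m(\kappa)=\mathbb E\|\mathbf y\|_1$.

*Sampling.* Given $\mathbf x$, draw $t=\lceil p/\kappa\rceil\le2p/\kappa$ independent copies of $\mathbf V$, and denote averages over them by bars. The support $J$ of $\overline{\mathbf V'}$ satisfies $\mathbb E|J|\le2\gamma p$. Moreover,
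$$\overline{\mathbf V'}-\mathbf y=(\overline{\mathbf V}-\mathbf x)-(\overline{\mathbf V''}-\mathbb E[\mathbf V''\mid\mathbf x]),$$
and so
$$\mathbb E\|\Pi(\overline{\mathbf V'}-\mathbf y)\|^2\le\frac2t\Big(\frac1{kp^\eta}+\frac\gamma\kappa\Big)\le\frac2p\big(p^{-\eta/2}+\gamma\big).$$
Let $L_J=L+\operatorname{span}\{\mathbf e_i\mid i\in J\}$. The vector $\mathbf y+\Pi(\overline{\mathbf V'}-\mathbf y)$ lies in $L_J$. As $\|\cdot\|_1\le\sqrt p\,\|\cdot\|$, we get $\mathbb E\operatorname{dist}_1(\mathbf y,L_J)=o(1)$. By Markov's inequality, with probability $1-o(1)$ we have both $|J|\le\sqrt\gamma\,p$ and $\operatorname{dist}_1(\mathbf y,L_J)\le\eta g$.

*Applying Lemma 4.1.* There are $e^{o(p)}$ sets $J$ of size at most $\sqrt\gamma\,p$. For large $p$, each of them satisfies $\dim L_J/p+2\eta\le\mu$. By Lemma 4.1 and a union bound over these sets, we have $\|\mathbf y\|_1<\mu$ with probability $1-o(1)$. Since $\|\mathbf y\|_1\le1$ always holds, $m(k)\le\mu+o(1)$. ∎

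*Proof of Theorem 1.3.* Fix $\eta\in(0,1/2)$, and let $p$ be large.

Consider $S=[\mathbf v_1,\dots,\mathbf v_p]\in\mathcal P$. The members of $\mathcal Q$ inside $S$ form a stellar partition $\mathcal Q_S$ of $S$. We regard its uniform point $\mathbf x$ and random vertex $\mathbf V$ as points of $\Delta_*$, using barycentric coordinates in $S$.

Let $M$ be the linear part of the affine map from $\Delta_*$ onto $S$, acting on the hyperplane $\{\mathbf u\mid\sum_iu_i=0\}$. Let $\sigma_1,\dots,\sigma_d$ be its singular values, with orthonormal right singular vectors $\mathbf f_1,\dots,\mathbf f_d$. Put $s_j=2\sigma_j^2/r^2$. We have $\sum_j\sigma_j^2=\frac1p\sum_{i<l}\|\mathbf v_i-\mathbf v_l\|^2\le dr^2/2$, and hence
$$\sum_js_j\le d,\qquad\operatorname{vol}S=\omega_dr^d\prod_js_j^{1/2}. \tag{4.1}$$
Also, (2.1) gives $\mathbb E\|M(\mathbf V-\mathbf x)\|^2\le r^2/(2p)$, that is,
$$\sum_js_j\,\mathbb E\big(\mathbf f_j^{\mathsf T}(\mathbf V-\mathbf x)\big)^2\le1/p .$$

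For $u\ge0$, let $\nu(u)$ be the number of indices $j$ with $ps_j\ge e^u$, and let $\Pi_u$ be the orthogonal projection onto the span of the corresponding $\mathbf f_j$. Then $\mathbb E\|\Pi_u(\mathbf V-\mathbf x)\|^2\le e^{-u}$. For $\eta\log p\le u\le\log p$, Lemma 4.2 therefore gives
$$1-m(e^up^{-\eta})\ge\nu(u)/p-4\eta .$$
Since $\mathbb EH(\mathbf V)=\int_0^\infty(1-m(e^u))\,du$, Lemma 2.1 implies that
$$\operatorname{Ent}(\mathcal Q_S)\ge p\,\mathbb EH(\mathbf V)\ge\int_0^{\log p}\nu(u)\,du-5\eta p\log p .$$

The index $j$ contributes at least $\min\{\log(ps_j),\log p\}\ge\log(ps_j)-s_j$ to this integral. Using (4.1), we get
$$\operatorname{Ent}(\mathcal Q_S)\ge d\log p+2\log\frac{\operatorname{vol}S}{\omega_dr^d}-6\eta p\log p. \tag{4.2}$$

We now average (4.2) with the weights $w_S$. Put $N_0=\operatorname{vol}\Delta/(\omega_dr^d)$. The left-hand side averages to $\operatorname{Ent}(\mathcal Q)-\operatorname{Ent}(\mathcal P)$, and the logarithm of the volume ratio averages to $\log N_0-\operatorname{Ent}(\mathcal P)$. Therefore
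$$\log|\mathcal P|+\log|\mathcal Q|\ \ge\ \operatorname{Ent}(\mathcal P)+\operatorname{Ent}(\mathcal Q)\ \ge\ 2\log N_0+d\log p-6\eta p\log p .$$
By definition, $X(\mathcal P,r)^d=|\mathcal P|/N_0$ and $X(\mathcal Q,r/\sqrt p)^d=|\mathcal Q|/(N_0p^{d/2})$. For $d\ge6$, the product of the two excesses is thus at least $p^{1/2-7\eta}$. As $\eta$ can be taken arbitrarily small, this proves the theorem. ∎

Corollary 1.4 follows by taking $\mathcal P$ and $\mathcal Q$ to be the first members of the sequence with diameters at most $r$ and $r/\sqrt p$.

## 5 Conclusion

We have determined the worst-case cost of reducing the diameter of a $d$-simplex by a factor $\varepsilon$: it is $\varepsilon^{-d}e^{O(d)}$. On the regular simplex with $\varepsilon\ge(d+1)^{-1/2}$, bisections and radial subdivisions cost $\varepsilon^{-2d}e^{O(d)}$ at best, and Maubach's rule attains this. In high dimension, no choice of edges or subdivision points keeps the excess small at all fine scales. To approach the volume bound, a method needs a different kind of step.

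Two questions remain. First, our value of $C$ is very large and Method 3.1 is an existence proof, so it would be useful to have a practical version, preferably one that is face to face. Secondly, for the regular simplex, the least possible limit superior of the excess over exhaustive stellar sequences lies between $d^{1/4-o(1)}$ and $O(d^{1/2})$. We have not closed this gap, nor shown that the loss occurs at every individual fine scale.
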